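# Optimal Effective Width for Feature Discovery: Signed Weights, Coarse Resolution and Data Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

How many independent hidden activities does a network need before noisy gradients reveal an unknown target? For nearly orthogonal targets in $D$ dimensions and gradient tolerance $\tau$, Singh, De Llanza and Buckley proved that the initial effective width must be $\Omega(d_{\rm SQ}\tau^2/D^2)$ at resolution $\delta=O(\tau^2/\sqrt D)$. They asked whether the second factor of $D$ is necessary for signed weights.

We remove it. In their model, the effective width must be $\Omega(d_{\rm SQ}\tau^2/D)-1$ at every resolution $\delta<1$. Both the order of the bound and the range of resolutions are optimal. At the original resolution, the improved order also holds with biases and on any open input domain. For Gaussian-smoothed inputs and inverse-polynomial tolerance, it holds even when width is measured in $L_2$.

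The answer changes when activities are compared only on the Boolean cube. For $k$-sparse parity and tanh neurons of bounded norm, with small individual weights if $k\ge4$, the critical width there is $\Theta(\min\{D^{k-2},D^{k-1}\tau^2\})$.

## 1 Introduction

A wide network can search for many features in parallel. Statistical-query (SQ) arguments show that some tasks require such a search, by bounding the number of parameters in terms of gradient precision and training time [2, 8]. Parameter counts, however, do not say how different the hidden activities must be.

Singh, De Llanza and Buckley [1] address this through the *effective width*, the least dimension of a subspace that approximates every hidden activity. Their lower bound loses one factor of $D$ because each neuron has $D$ gradient coordinates. It loses another when activities are differentiated. They avoid the second loss for sign-symmetric targets and $\ell_1$-bounded weights, after replacing every weight by its absolute value. They identify the signed case as their largest unresolved gap.

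Our approach is to keep the input gradient of an activity as one vector-valued function. The gradients of an $n$-dimensional space form a space of dimension at most $n$, and SQ counting applies to that space directly. This closes the gap on open domains. On the cube, activities can satisfy linear relations that their derivatives do not, and we determine how much this helps a learner.

### 1.1 Modelling Approach

We use the oracle model of [1], allowing biases. A neuron $\theta=(w,b)$, taken from a compact set $\Theta\subset\mathbb R^D\times\mathbb R$, has activity, tangent feature and queries
$$z_\theta(x)=\sigma(w\cdot x+b),\qquad t_\theta(x)=\sigma'(w\cdot x+b),\qquad q_{\theta,i}(x)=x_i\,t_\theta(x).$$
The formal model of [1] is *bias-free*: $\Theta=\mathcal W\times\{0\}$. A hidden layer is a finite list of neurons, with activity set $\mathcal Z$ and query set $\mathcal Q$.

The unknown target $h$ belongs to a class $\mathcal F\subset L_2(p_x)$. In each round the learner receives every correlation $\langle q_{\theta,i},h\rangle$ of its current layer, with adversarial error at most $\tau$. The initial activities $\mathcal Z_0$ do not depend on $h$. Later layers and the output are functions of the transcript.

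A learner is *zero-respecting* if an all-zero response leaves its layer unchanged. For a fixed $\gamma\in[0,1)$, it is *successful* if its squared $L_2$ error is below $(1-\gamma)/2$ for every target and all admissible errors. We write $d_{\rm SQ}$ for the largest number of unit-norm members of $\mathcal F$ with pairwise correlations at most $\gamma$ in absolute value, and put $\Lambda=1+(d_{\rm SQ}-1)\gamma$.

### 1.2 Summary of Results

Let $R_X(\mathcal Z,\delta)$ be the effective width at resolution $\delta$ in a normed space $X$, and let $\mathcal B$ be the neural variation space. The main theorem of [1] gives, for every successful zero-respecting learner,
$$R_{\mathcal B}(\mathcal Z_0,\delta)\ge\frac{(d_{\rm SQ}-1)\,(\tau-C_{\rm tr}D^{1/4}\sqrt\delta)^2}{C_q\,D^2\,\Lambda},\qquad 0\le\delta<\frac{\tau^2}{C_{\rm tr}^2\sqrt D}.\tag{1}$$

**Optimal effective width bound.** Under the same assumptions, Theorem 7 gives
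$$\boxed{\,1+R_{\mathcal B}(\mathcal Z_0,\delta)\ge\frac{(d_{\rm SQ}-1)\,\tau^2}{B_q^2\,D\,\Lambda},\qquad 0\le\delta<1,\,}$$
where the constant $B_q$ bounds the query norms. No sign condition, $\ell_1$ bound or target symmetry is needed.

**Weaker geometries.** The gain of a factor $D$ persists with biases and on any open domain, at the resolution in (1). For Gaussian-smoothed inputs, the variation norm can be replaced by the $L_2(p_x)$ norm. Effective width then depends only on the Gram matrix of the activities.

**Example: sparse parities.** Consider $\mathcal H_k=\{\chi_S=\prod_{i\in S}x_i:|S|=k\}$ under the uniform law on $\{\pm1\}^D$, with $\gamma=0$. The *critical width* $R_{\rm crit}$ is the least initial effective width of a successful zero-respecting learner. For signed weights, [1] places it between orders $D^{k-2}\tau^2$ and $D^{k-1}\tau^2\log D$. Theorem 9 shows that
$$\boxed{\,1+R_{\rm crit}=\Theta(1+D^{k-1}\tau^2).\,}$$

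**A transition on the cube.** If activities are compared only on the data, Theorem 10 instead gives, for the tanh neurons specified there,
$$\boxed{\,R_{\rm crit}=\Theta\big(\min\{D^{k-2},\,D^{k-1}\tau^2\}\big).\,}$$
Thus the second factor of $D$ is realised on the cube at constant tolerance, and disappears once $\tau^2\le1/D$.

### 1.3 Related Work

**Effective width and statistical queries.** The closest work is [1], and we know of no stronger bound on effective width. We take from it the model, the zero-transcript argument, the differentiation of representing measures and the separate treatment of small neurons. SQ dimension is due to Blum et al. [2], and counting targets by a Bessel-type inequality is standard [3]. Shalev-Shwartz et al. [4] apply Bessel's inequality to vector-valued gradients. Related trace arguments give dimension bounds for fixed features [5, 6]. Our counting lemmas are variants of these arguments.

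**Gradient-based learning of parities.** Barak et al. [7] introduced the Fourier-gap mechanism. Edelman et al. [8] trade width against precision through sparse initialisation, and prove that parameters times rounds must be $\Omega(\tau^2\binom Dk)$. Our first upper bound uses the pooled neurons of [1], with their random cover replaced by a standard block construction (see [9]).

**Variation spaces and identifiability.** Variation norms go back to Barron [10]; see also Bach [11]. Sussmann [12] proved that minimal finite tanh networks are identifiable up to permutations and signs. Ongie et al. [13] recover the even part of the representing measure of a ReLU network on $\mathbb R^D$. Proposition 3 rests on an identifiability statement for measures that covers every non-affine activation allowed in [1]. Its last step is the classical computation of the widths of an $\ell_1$ ball [14].

## 2 Main Results

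The regularity conditions of [1], restated as Assumptions 1–3 in Appendix A, are in force throughout.

**Definition 1 (Effective width [1]).** For a subset $\mathcal Z$ of a normed space $X$, put
$$d_n(\mathcal Z,X)=\inf_{\dim V\le n}\ \sup_{z\in\mathcal Z}\operatorname{dist}_X(z,V),\qquad R_X(\mathcal Z,\delta)=\min\{n:d_n(\mathcal Z,X)\le\delta\}.$$

**Definition 2 (Variation space on a domain).** For a finite signed measure $\mu$ on $\Theta$, let $f_\mu=\int z_\theta\,d\mu(\theta)$. For $\mathcal X\subseteq\mathbb R^D$, the space $\mathcal B(\mathcal X)$ consists of the restrictions of these functions to $\mathcal X$, with norm
$$\|f\|_{\mathcal B(\mathcal X)}=\inf\{|\mu|_{\rm TV}:f_\mu=f\text{ on }\mathcal X\}.$$

The domain is left implicit in [1]. Its networks are functions on $\mathbb R^D$, and its proof differentiates identities in $x$, so we write $\mathcal B=\mathcal B(\mathbb R^D)$. We also treat every other open domain carrying $p_x$, and then the cube.

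### 2.1 Forward–Backward Width Transfers

In the bias-free model, distinct neurons cannot approximate one another in $\mathcal B$ at all. Put $\psi=\sigma'-\sigma'(0)$. Let $N$ be the number of distinct nonzero weight vectors in the layer, where $w$ and $-w$ are counted once if $\psi$ is even or odd.

**Proposition 3 (Rigidity).** *In the bias-free model with non-affine $\sigma$, we have $R_{\mathcal B}(\mathcal Z,\delta)\ge N$ for all $0\le\delta<1$. Consequently, for every $\sigma$ and all such $\delta$,*
$$\dim\operatorname{span}\mathcal Q\le D\,\big(1+R_{\mathcal B}(\mathcal Z,\delta)\big).$$

In other geometries, many neurons may lie close to a small subspace. To handle this, we attach a direction to each query. Let $H$ be a Hilbert space containing $L_2(p_x)$ isometrically, and let $H^D$ be the Hilbert sum of $D$ copies of $H$. For $u\in\mathbb R^D$ and $q\in H$, write $uq=(u_1q,\dots,u_Dq)$.

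**Definition 4 (Lifted width).**
$$\widetilde d_n(\mathcal Q)=\inf_{\substack{\mathcal U\subset H^D\\ \dim\mathcal U\le n}}\ \sup_{q\in\mathcal Q}\ \inf_{\|u\|_2=1}\operatorname{dist}(uq,\mathcal U).$$

The direction may depend on the query. This lets us use the identity $\nabla z_\theta=w\,t_\theta$ without splitting it into $D$ scalar identities.

**Proposition 5 (Transfer on open domains).** *Let $\mathcal X$ be open with $p_x(\mathcal X)=1$, and take $H=L_2(p_x)$. With biases allowed,*
$$\widetilde d_{D(1+n)}(\mathcal Q)\le C_{\rm tr}\,D^{1/4}\,d_n\big(\mathcal Z,\mathcal B(\mathcal X)\big)^{1/2}.$$

The constant $C_{\rm tr}$ is the one in [1], where the dimension on the left is $D^2n+D$.

The next transfer applies to inputs with an independent Gaussian component (Assumption 4). Examples are standard Gaussian inputs and Rademacher inputs with added Gaussian noise.

**Proposition 6 (Transfer from $L_2$).** *Under Assumption 4, let $0<\delta\le1$, let $\beta\ge2$ be an integer, and put*
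$$J=\max\big\{1,\big\lceil\log_\beta\big(C_w\sqrt{D/\delta}\big)\big\rceil\big\}.$$
*If $d_n(\mathcal Z,L_2(p_x))\le\delta$, then*
$$\widetilde d_{D(1+Jn)}(\mathcal Q)\le C_g\sqrt{\beta\delta\log(2/\delta)},$$
*where $C_g$ depends only on the constants in Assumptions 2 and 4.*

### 2.2 Critical Initial Effective Width

Lifted width limits the number of detectable targets just as ordinary query width does (Lemma 13). Define
$$\Psi(\epsilon)=\frac{(d_{\rm SQ}-1)\,(\tau-\epsilon)_+^2}{B_q^2\,D\,[1+(d_{\rm SQ}-1)\gamma]}.$$

**Theorem 7 (Optimal critical initial effective width).** *Every successful zero-respecting learner satisfies the following.*

*(a) In the bias-free model, for every $0\le\delta<1$,*
$$1+R_{\mathcal B}(\mathcal Z_0,\delta)\ge\Psi(0).$$

*(b) With biases allowed, for every open $\mathcal X$ with $p_x(\mathcal X)=1$ and every $\delta\ge0$,*
$$1+R_{\mathcal B(\mathcal X)}(\mathcal Z_0,\delta)\ge\Psi\big(C_{\rm tr}D^{1/4}\sqrt\delta\big).$$

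*(c) With biases allowed, under Assumption 4 and with $\delta,\beta,J$ as in Proposition 6,*
$$1+J\,R_{L_2(p_x)}(\mathcal Z_0,\delta)\ge\Psi\Big(C_g\sqrt{\beta\delta\log(2/\delta)}\Big).$$

The range in (a) is maximal. Every activity has variation norm at most one, so the effective width is zero for $\delta\ge1$. The additive one is also needed: the tanh neuron with $w=0$ has zero activity, yet its queries reveal every $1$-sparse parity.

For (c), suppose $D^{-O(1)}\le\tau\le1$, and take $\delta=\tau^2/\sqrt D$ and $\beta=\lceil D^{1/4}\rceil$. Then $J=O(1)$ and the loss in tolerance is $o(\tau)$. Hence $1+R_{L_2(p_x)}=\Omega(\Psi(0))$ at the resolution scale of (1). Taking $\beta=2$ permits $\delta$ of order $\tau^2/\log(2/\tau)$, with a logarithmic $J$.

Without the zero-respecting restriction, the same bounds apply to cumulative width.

**Corollary 8 (Cumulative width).** *Suppose an arbitrary learner succeeds in $L$ rounds in the bias-free model. For some target and admissible responses, its activity sets satisfy*
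$$\sum_{s=0}^{L-1}\big(1+R_{\mathcal B}(\mathcal Z_s,\delta)\big)\ge\Psi(0)\qquad(0\le\delta<1).$$
*Parts (b) and (c) extend in the same way.*

### 2.3 Sparse Parity Bounds

Sparse parities show that the order in Theorem 7(a) cannot be improved.

**Theorem 9 (Critical width in variation space).** *Fix $k\ge2$ and $b_0$ with $\tanh^{(k)}(b_0)\neq0$. Consider the bias-free model with $\sigma=\tanh(\cdot+b_0)$ and $\mathcal W=[-C_w,C_w]^D$. There is $\tau_0>0$ such that, for $D>k$, $0<\tau\le\tau_0$ and $0\le\delta<1$, the critical width of $\mathcal H_k$ in $\mathcal B$ satisfies*
$$1+R_{\rm crit}=\Theta(1+D^{k-1}\tau^2).$$
*All constants depend only on $k,b_0,C_w$. For odd $k$ one may take $b_0=0$.*

On the cube, further relations appear. For $x_i,x_j\in\{\pm1\}$,
$$\tanh(x_i+x_j)=\tfrac{\tanh 2}{2}(x_i+x_j),\qquad \tanh'(x_i+x_j)=1-\tfrac{\tanh^2 2}{2}(1+x_ix_j).$$
These $\binom D2$ activities span only $D$ dimensions, while their queries detect every $3$-sparse parity at constant tolerance. The weights are nonnegative and bounded in $\ell_1$. The unsigned bound of [1] therefore does not extend to the variation norm on the cube. The next theorem gives the correct order there.

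**Theorem 10 (Critical width on the cube).** *Let $\sigma=\tanh$ and $k\ge3$, and let $b_*$ be a zero of $\tanh^{(k-1)}$ of least modulus. Fix $C_2>0$ and $C_b\ge1+|b_*|$, and take neurons from*
$$\Theta_a=\{(w,b):\|w\|_2\le C_2,\ \|w\|_\infty\le a,\ |b|\le C_b\}.$$
*There is $a_0=a_0(k,C_2,C_b)>0$, with $a_0=C_2$ when $k=3$, such that the following holds. For each $a\in(0,a_0]$ there is $c>0$ such that, whenever $D>k$, $D^{-(k-1)}\le\tau^2\le c$ and $0\le\delta\le c\tau^2$,*
$$R_{\rm crit}=\Theta\big(\min\{D^{k-2},D^{k-1}\tau^2\}\big)$$
*for $\mathcal H_k$, both in $L_2(p_x)$ and in $\mathcal B(\{\pm1\}^D)$. All constants depend only on $k,C_2,C_b,a$.*

For $k=3$, the case studied experimentally in [1], taking $a=C_2$ removes the coordinate restriction. For larger $k$, the class contains normalised dense weights such as $\{\pm C_2/\sqrt D\}^D$ once $D$ is large.

The lower bound rests on a dichotomy. A neuron that detects a parity has a large product of weights on some $k-1$ coordinates. If it has appreciable weight elsewhere, those coordinates leave a trace in its activity at degree at least $k-1$. Otherwise, a constant fraction of its mass at degree at least $k-2$ lies on supersets of one $(k-2)$-set. A low-dimensional space can accommodate few sets of either kind.

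## 3 Discussion

The geometry used to compare activities determines what effective width measures. For bias-free networks in $\mathcal B$, it essentially counts distinct neurons, and Theorem 7(a) then reduces to counting queries. In the other two settings of Theorem 7, the lifted transfer gives the same order without rigidity. On the cube, a learner can save up to a factor $D$ by cancelling the top Walsh coefficient of each activity. Negative weights play no part in that saving.

### 3.1 Limitations and Future Directions

**Discrete inputs.** For $k\ge4$, we do not know whether Theorem 10 holds without the bound on individual weights. It cannot hold for every smooth activation with bounded weights. Take $k$ odd, $\sigma(y)=\sin(\pi y/2)$, and all weights $w=\mathbf 1_T$ with $|T|=k-1$. Every activity vanishes on the cube, whereas the tangent features are $\pm\frac\pi2\chi_T$.

**Optimisation dynamics.** As in [1], the networks are shallow and the errors are adversarial. The upper bounds decode the target from a transcript. We make no claim about stochastic gradient descent on individual samples.

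### 3.2 Conclusion

The effective width needed for discovery has order at least $d_{\rm SQ}\tau^2/D$ for nearly orthogonal classes, whatever the signs of the weights. Sparse parities attain this order. Measured on the cube, the requirement for the tanh networks above follows the same law up to $\tau^2\asymp1/D$ and then saturates.

## Appendix A. Preliminaries

### A.1 Assumptions

The constants below do not depend on $D$. Unmarked norms of functions are $L_2$ norms.

**Assumption 1 (Bounded weights).** $\|w\|_\infty\le C_w$ on $\Theta$.

**Assumption 2 (Smooth activation).** $\sigma$ is twice differentiable, with $|\sigma'|\le B_\sigma$ and $|\sigma''|\le C_\sigma$.

**Assumption 3 (Input moments).** For all $i$ and all $\|u\|_\infty\le1$, we have $\mathbb E x_i^2\le C_x^2$ and $\mathbb E[x_i^2(u\cdot x)^2]\le\kappa_x^2D$.

Set $B_q=B_\sigma C_x$ and $C_{\rm tr}=(B_qC_wC_\sigma\kappa_x)^{1/2}$. Every query has norm at most $B_q$. By dominated convergence, each $f_\mu$ is continuously differentiable, with
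$$\nabla f_\mu=\int w\,t_\theta\,d\mu(\theta).\tag{2}$$

**Assumption 4 (Gaussian component; used only where stated).** We have $x=x^0+\varsigma g$, where $\varsigma>0$, $x^0\in[-1,1]^D$, and $g\sim N(0,I_D)$ is independent of $x^0$. Moreover, $\mathbb E(u\cdot x)^2\le\kappa^2\|u\|_2^2$ for all $u$. In this case $H$ is the $L_2$ space of the pair $(x^0,g)$.

### A.2 Walsh Coefficients of Tanh Neurons

On the uniform cube, write $\widehat f(E)=\langle f,\chi_E\rangle$ and $\Delta_jf=\frac12(f|_{x_j=1}-f|_{x_j=-1})$. Let $\Delta_A=\prod_{j\in A}\Delta_j$. The Walsh expansion gives [15, Chapter 2]
$$\Delta_Af=\sum_{E\supseteq A}\widehat f(E)\chi_{E\setminus A},\qquad\sum_j\|\Delta_jf\|^2=\sum_E|E|\,\widehat f(E)^2.\tag{3}$$

For a tanh neuron $(w,b)$ and $A\subseteq[D]$, define
$$w^A=\prod_{j\in A}w_j,\qquad Y_A=\sum_{j\notin A}w_jx_j,\qquad\rho_A=\|Y_A\|,\qquad G_A(y)=\mathbb E\tanh^{(|A|)}\Big(y+\sum_{j\in A}\vartheta_jw_j\Big),$$
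where the $\vartheta_j$ are independent and uniform on $[-1,1]$. Iterating the identity $\frac12[F(y+\omega)-F(y-\omega)]=\omega\,\mathbb EF'(y+\vartheta\omega)$ gives
$$\Delta_Az_\theta=w^AG_A(b+Y_A),\qquad\widehat{t_\theta}(A)=w^A\,\mathbb E\,G_A'(b+Y_A).\tag{4}$$
We write $K=\max_{0\le j\le k+2}\|\tanh^{(j)}\|_\infty$.

**Lemma 11.** *For $\ell\ge1$, the function $\tanh^{(\ell)}$ has exactly $\ell-1$ real zeros, all simple. If $|A|\in\{1,2\}$, then for any weights $G_A$ has at most one zero, and that zero is simple.*

*Proof.* By induction, $\tanh^{(\ell)}=(1-\tanh^2)\,p_\ell(\tanh)$ for a polynomial $p_\ell$ of degree $\ell-1$. These derivatives vanish at $\pm\infty$, so Rolle's theorem inductively gives at least $\ell-1$ distinct zeros. They exhaust the roots of $p_\ell$, and so are simple.

If $|A|=1$, then $G_A>0$. For $|A|=2$, consider the odd $C^1$ functions $G$ with $G<0$ on $(0,\infty)$ and $G'(0)<0$. This class contains $\tanh''$. For $y,\omega>0$, the average of such a $G$ over $[y-\omega,y+\omega]$ equals $\frac1{2\omega}\int_{|y-\omega|}^{y+\omega}G<0$. The averaged function is odd and has derivative $G(\omega)/\omega<0$ at zero. Thus averaging preserves the class, and $G_A$ belongs to it. ∎

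## Appendix B. Width Transfer

### B.1 Rigidity

For $\eta\in\{\pm1\}$, let $\varphi_\eta(y)=\psi(y)+\eta\psi(-y)$. Then $\varphi_\eta(-y)=\eta\varphi_\eta(y)$.

**Lemma 12 (Identifiability of atoms).** *In the bias-free model, suppose $f_\mu=0$ on $\mathbb R^D$ and $\varphi_\eta\not\equiv0$. Then $\mu(\{w_0\})-\eta\mu(\{-w_0\})=0$ for every $w_0\ne0$.*

*Proof.* We first isolate the line through $u=w_0/\|w_0\|_2$. Let $g$ be a standard Gaussian vector in $u^\perp$. Evaluate $u\cdot\nabla f_\mu=0$ at $yu+\lambda g$ and at $\lambda g$, subtract, and average. By (2),
$$\int(w\cdot u)\,\mathbb E\big[\sigma'(y\,w\cdot u+\lambda\,w\cdot g)-\sigma'(\lambda\,w\cdot g)\big]\,d\mu(w)=0.$$

If $w\notin\mathbb Ru$, the variable $\lambda\,w\cdot g$ is Gaussian with variance tending to infinity as $\lambda\to\infty$. Its total variation distance from any fixed translate tends to zero. Since $\sigma'$ is bounded, the inner expectation tends to zero. If $w=su$, the expectation equals $\psi(sy)$. Dominated convergence yields
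$$\int_{\mathbb R}s\,\psi(sy)\,d\mu_u(s)=0\qquad(y\in\mathbb R),$$
where $\mu_u(E)=\mu(\{su:s\in E\})$. Combining the identities at $y$ and $-y$ gives
$$\int_{(0,\infty)} s\,\varphi_\eta(sy)\,d\nu(s)=0,\qquad\text{where }\nu(E)=\mu_u(E)-\eta\mu_u(-E).\tag{5}$$

We next separate the scales on this line. Assumption 2 gives $|\varphi_\eta(y)|\le C\min\{|y|,1\}$. Hence the Mellin transform
$$\Phi(\zeta)=\int_0^\infty\varphi_\eta(y)\,y^{-\zeta-1}\,dy$$
converges absolutely and is holomorphic for $0<\operatorname{Re}\zeta<1$. On the line $\operatorname{Re}\zeta=\frac12$, it is the Fourier transform of the nonzero continuous integrable function $r\mapsto e^{-r/2}\varphi_\eta(e^r)$. So $\Phi\not\equiv0$, and its zeros are isolated.

Multiply (5) by $y^{-\zeta-1}$, with $\zeta=\frac12+i\xi$, and integrate over $y>0$. Fubini's theorem applies because $\nu$ is finite with bounded support. We obtain
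$$\Phi(\tfrac12+i\xi)\int e^{i\xi\log s}\,s^{3/2}\,d\nu(s)=0.$$
The integral is continuous in $\xi$ and vanishes off a discrete set, so it vanishes for all $\xi$. By uniqueness of Fourier transforms of finite measures, $s^{3/2}d\nu=0$. Thus $\nu=0$, and its atom at $\|w_0\|_2$ gives the claim. ∎

**Proof of Proposition 3.** Suppose $\sigma$ is non-affine, so that $\psi\not\equiv0$. Let $w_1,\dots,w_N$ represent the weights counted by $N$, and assume $N\ge1$.

If $\psi$ is even or odd, choose $\eta$ with $\varphi_\eta\not\equiv0$ and set $\Gamma_p(f_\mu)=\mu(\{w_p\})-\eta\mu(\{-w_p\})$. Otherwise Lemma 12 applies to both signs, and we set $\Gamma_p(f_\mu)=\mu(\{w_p\})$. In either case the lemma shows that $\Gamma=(\Gamma_1,\dots,\Gamma_N)$ is a well-defined linear map on $\mathcal B$. Its coordinates involve disjoint atoms, so
$$\|\Gamma f\|_1\le\|f\|_{\mathcal B},\qquad\Gamma z_{w_p}=e_p.$$

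Let $\dim V<N$. Choose $c\in\mathbb R^N$ orthogonal to $\Gamma V$ with $\|c\|_\infty=1$, and choose $p$ with $|c_p|=1$. For every $v\in V$,
$$\|z_{w_p}-v\|_{\mathcal B}\ge|c\cdot\Gamma(z_{w_p}-v)|=1.$$
Hence $R_{\mathcal B}(\mathcal Z,\delta)\ge N$ for $\delta<1$.

Every tangent feature lies in $\operatorname{span}\{1,t_{w_1},\dots,t_{w_N}\}$, which proves the bound on $\mathcal Q$. If $\sigma$ is affine or $N=0$, all tangent features are constant and that bound is immediate. ∎

### B.2 Open Domains

**Proof of Proposition 5.** Fix $\delta'>d_n(\mathcal Z,\mathcal B(\mathcal X))$. Choose $V$ of dimension at most $n$ such that each activity can be written on $\mathcal X$ as $z_\theta=v+f_\mu$, with $v\in V$ and $|\mu|_{\rm TV}\le\delta'$. Since $\mathcal X$ is open, elements of $V$ have well-defined gradients there, and these are bounded by (2).

Put $\Sigma_i=\mathbb E[x_i^2xx^\top]$ and $\rho=\kappa_xC_w\sqrt D$. For every neuron in $\Theta$,
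$$\|\Sigma_i^{1/2}w\|_2=\|x_i(w\cdot x)\|\le\rho.$$
Define
$$\mathcal U=\operatorname{span}\big\{e_1x_i,\ \ x_i\Sigma_i^{1/2}\nabla v\ :\ i\in[D],\ v\in V\big\}.$$
Its dimension is at most $D(1+n)$.

Fix a query $q=q_{\theta,i}$ and let $r=\|\Sigma_i^{1/2}w\|_2$. The mean value theorem gives
$$\|e_1q-\sigma'(b)\,e_1x_i\|\le C_\sigma r.$$
This settles the case $r=0$. If $r>0$, take the unit vector $u=\Sigma_i^{1/2}w/r$. Differentiating $z_\theta=v+f_\mu$ gives
$$uq-r^{-1}x_i\Sigma_i^{1/2}\nabla v=r^{-1}x_i\int\Sigma_i^{1/2}w'\,t_{\theta'}\,d\mu(\theta').$$
The right side has norm at most $B_q\rho\delta'/r$.

The smaller of the two error bounds is at most their geometric mean, which is $(C_\sigma B_q\rho\delta')^{1/2}=C_{\rm tr}D^{1/4}\sqrt{\delta'}$. Let $\delta'$ decrease to $d_n(\mathcal Z,\mathcal B(\mathcal X))$. ∎

### B.3 Gaussian-Smoothed Inputs

**Proof of Proposition 6.** Let $\Pi_M$ be the projection of $H$ onto Hermite degree at most $M$ in $g$, with $x^0$ held fixed. For $M\ge1$, termwise differentiation of the Hermite expansion gives
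$$\|\nabla_g\Pi_Mf\|\le\sqrt M\,\|f\|,\qquad\nabla_g\Pi_Mf=\Pi_{M-1}\nabla_gf,\qquad\|f-\Pi_{M-1}f\|\le\frac{\|\nabla_gf\|}{\sqrt M}.\tag{6}$$
The first relation holds for all $f\in H$. We use the others only for functions that are Lipschitz in $g$.

For a finite set in a Hilbert space, the infimum defining $d_n$ is attained: project onto the span of the set and use compactness. Choose $V$ of dimension at most $n$ such that each $z_\theta$ is within $\delta$ of some $v\in V$.

Put $\lambda=1+2\varsigma\sqrt{\log(2/\delta)}$ and $\tilde x_i=x_i\mathbf 1\{|x_i|\le\lambda\}$. The Gaussian tail bound gives $\mathbb P(|x_i|>\lambda)\le\delta^2$. By Hölder's inequality, $\|x_i-\tilde x_i\|\le(1+2\varsigma)\sqrt\delta$. With $M_j=\beta^{2j+1}$, define
$$\mathcal U=\operatorname{span}\big\{e_1x_i,\ \ \tilde x_i\nabla_g\Pi_{M_j}v\ :\ i\in[D],\ 0\le j<J,\ v\in V\big\}.$$
Its dimension is at most $D(1+Jn)$.

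If $\|w\|_2\le\sqrt\delta$, then $\|t_\theta-\sigma'(b)\|\le C_\sigma\kappa\sqrt\delta$. Splitting $x_i=\tilde x_i+(x_i-\tilde x_i)$ gives
$$\|q_{\theta,i}-\sigma'(b)x_i\|\le\big(\lambda C_\sigma\kappa+2B_\sigma(1+2\varsigma)\big)\sqrt\delta.$$

Otherwise $\beta^j\sqrt\delta<\|w\|_2\le\beta^{j+1}\sqrt\delta$ for some $0\le j<J$. Put $M=M_j$, $u=w/\|w\|_2$ and $F=\nabla_g\Pi_Mv/(\varsigma\|w\|_2)$. Since $\nabla_gz_\theta=\varsigma w\,t_\theta$, the middle relation in (6) gives
$$ut_\theta-F=u\,(t_\theta-\Pi_{M-1}t_\theta)+\frac{\nabla_g\Pi_M(z_\theta-v)}{\varsigma\|w\|_2}.$$
The other two relations then give
$$\|ut_\theta-F\|\le\frac{C_\sigma\varsigma\|w\|_2}{\sqrt M}+\frac{\sqrt M\,\delta}{\varsigma\|w\|_2}\le(C_\sigma\varsigma+\varsigma^{-1})\sqrt{\beta\delta}.$$
Finally, $\tilde x_iF\in\mathcal U$ and
$$\|uq_{\theta,i}-\tilde x_iF\|\le B_\sigma(1+2\varsigma)\sqrt\delta+\lambda(C_\sigma\varsigma+\varsigma^{-1})\sqrt{\beta\delta}.$$
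In both cases the error is at most $C_g\sqrt{\beta\delta\log(2/\delta)}$. ∎

## Appendix C. SQ Bounds on Width

Fix targets $h_1,\dots,h_{d_{\rm SQ}}$ witnessing the SQ dimension. We may assume $d_{\rm SQ}\ge2$. Call one of them *visible* to a layer if its correlation with some query exceeds $\tau$ in absolute value.

### C.1 Counting with Lifted Width

**Lemma 13.** *If $\widetilde d_n(\mathcal Q)\le\epsilon<\tau$, then at most $n\Lambda B_q^2/(\tau-\epsilon)^2$ targets are visible.*

*Proof.* The Gram matrix of the targets has absolute row sums at most $\Lambda$. Therefore $\sum_j\langle f,h_j\rangle^2\le\Lambda\|f\|^2$ for every $f\in H$. Define the contractions
$$T_j:H^D\to\mathbb R^D,\qquad T_jF=(\langle F_i,h_j\rangle)_{i\le D}.$$
Summing over coordinates gives $\sum_j\|T_jF\|_2^2\le\Lambda\|F\|^2$.

Fix $\epsilon'\in(\epsilon,\tau)$ and a space $\mathcal U$ achieving error below $\epsilon'$ in Definition 4. For an orthonormal basis $(F^l)$ of $\mathcal U$, put $s_j=\sum_l\|T_jF^l\|_2^2$. Then $\sum_js_j\le n\Lambda$.

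Suppose $|\langle q,h_j\rangle|>\tau$ for a query $q$. Choose a unit vector $u$ with $\operatorname{dist}(uq,\mathcal U)\le\epsilon'$, and let $F$ be the orthogonal projection of $uq$ onto $\mathcal U$. Then $\|F\|\le B_q$. Since $T_j(uq)=\langle q,h_j\rangle u$, Cauchy–Schwarz gives
$$\tau-\epsilon'\le\|T_jF\|_2\le B_q\sqrt{s_j}.$$
Each visible target therefore contributes at least $(\tau-\epsilon')^2/B_q^2$ to $\sum_js_j$. Let $\epsilon'$ decrease to $\epsilon$. ∎

We recall the zero-transcript argument of [1].

**Lemma 14.** *At least $d_{\rm SQ}-1$ targets are visible to the initial layer of a successful zero-respecting learner.*

*Proof.* If two targets $h,h'$ are invisible, the oracle may answer zero under both. The layer then never changes, so the transcripts and outputs coincide. But $\|h-h'\|^2\ge2(1-\gamma)$, and no output has squared distance below $(1-\gamma)/2$ from both. ∎

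**Proof of Theorem 7.** In each part, let $R$ be the relevant effective width and $\epsilon$ the argument of $\Psi$. We may assume $\epsilon<\tau$. Propositions 3, 5 and 6 give $\widetilde d_n(\mathcal Q)\le\epsilon$, with $n=D(1+R)$ in (a) and (b), and $n=D(1+JR)$ in (c). For (a), take $\mathcal U=e_1\operatorname{span}\mathcal Q$. Lemmas 13 and 14 now give
$$d_{\rm SQ}-1\le\frac{n\Lambda B_q^2}{(\tau-\epsilon)^2},$$
which is the claim. ∎

**Proof of Corollary 8.** Consider the layers produced by the all-zero transcript. If two targets were invisible to all of them, the learner would fail as in Lemma 14. Let $s_*<L$ be the first round by which at least $d_{\rm SQ}-1$ targets have been visible. Some target is invisible in every earlier round, so layers $0,\dots,s_*$ occur in an admissible run for that target. Apply Lemma 13 to each of these layers as above, and sum. ∎

### C.2 The Lower Bound on the Cube

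We work in the setting of Theorem 10, with the notation of Appendix A.2. Constants depend only on $k,C_2,C_b$.

**Lemma 15 (Non-cancellation).** *There are $a_0,c_1>0$, with $a_0=C_2$ if $k=3$, such that*
$$\|G_A(b+Y_A)\|\ge c_1\rho_A$$
*for all $D$, all $(w,b)\in\Theta_{a_0}$ and all $A$ with $|A|\in\{k-2,k-1\}$.*

*Proof.* Otherwise there is a sequence of neurons and sets, of one fixed size $\ell$, with $\rho_n>0$ and
$$\|G_n(b_n+\rho_nX_n)\|=o(\rho_n).\tag{7}$$
Here $X_n$ is a Rademacher sum of variance one. If $k\ge4$, we may also arrange that $\|w_n\|_\infty\to0$.

Pass to a subsequence along which $b_n\to b$, $\rho_n\to\rho$, the $\ell$ weights indexed by the set converge, and $X_n$ converges in law to some $X$. Since $\mathbb EX_n^4\le3$, the limit $X$ has variance one. Moreover, $G_n\to G$ and $G_n'\to G'$ uniformly, where $G$ is defined by the limiting weights. If $k\ge4$, then $G=\tanh^{(\ell)}$. By Lemma 11, $G$ has finitely many zeros, all simple, and at most one if $k=3$.

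Suppose $\rho=0$. Since $|G_n''|\le K$, Taylor's theorem and (7) give
$$G_n(b_n)^2+\rho_n^2G_n'(b_n)^2=\|G_n(b_n)+\rho_nG_n'(b_n)X_n\|^2=o(\rho_n^2).$$
Thus $G(b)=G'(b)=0$, contradicting simplicity.

Suppose $\rho>0$. Then (7) gives $G(b+\rho X)=0$ almost surely. If $k=3$, this forces $X$ to be constant, although its variance is one. If $k\ge4$, the coefficients of $X_n$ tend to zero uniformly. By Lindeberg's theorem $X$ is Gaussian, so it is not supported on a finite set. ∎

Set $M=k+\lceil2K^2/c_1^2\rceil$. Let $\pi_A$ be the projection onto the characters $\chi_E$ with $E\supseteq A$ and $|E|\le M$. Let $\pi^{(\ell)}$ be the projection onto those with $\ell\le|E|\le M$.

**Lemma 16.** *Under the conditions of Lemma 15, $\|\pi_Az_\theta\|\ge c_2|w^A|\rho_A$, where $c_2=c_1/\sqrt2$.*

*Proof.* The function $f=G_A(b+Y_A)$ does not depend on the coordinates in $A$, and $|\Delta_jf|\le K|w_j|$ for the others. By (3), its squared Walsh mass above degree $M-k$ is at most
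$$\frac{K^2\rho_A^2}{M-k}\le\frac{c_1^2\rho_A^2}{2}.$$
By Lemma 15, its squared mass in degrees at most $M-k$ is at least $c_1^2\rho_A^2/2$. Now use $\Delta_Az_\theta=w^Af$ and the first identity in (3). ∎

Say that a subspace $V$ *$\lambda$-concentrates* on a set $A$ if some $v\in V$ satisfies $\|\pi_Av\|\ge\lambda\|\pi^{(|A|)}v\|>0$.

**Lemma 17.** *A space of dimension at most $R$ can $\lambda$-concentrate on at most $\binom M\ell R/\lambda^2$ sets of size $\ell$.*

*Proof.* Take an orthonormal basis $(f_j)$ of $\pi^{(\ell)}V$, and put $s_A=\sum_j\|\pi_Af_j\|^2$. For $|A|=\ell$ we have $\pi_A=\pi_A\pi^{(\ell)}$, so Cauchy–Schwarz gives $\|\pi_Av\|^2\le s_A\|\pi^{(\ell)}v\|^2$. Concentration on $A$ therefore forces $s_A\ge\lambda^2$. On the other hand,
$$\sum_{|A|=\ell}s_A=\sum_j\sum_{|E|\le M}\binom{|E|}\ell\widehat{f_j}(E)^2\le\binom M\ell R.\qquad∎$$

**Proof of the lower bound in Theorem 10.** Since $|\tanh|\le1$, the $L_2$ norm is at most the variation norm on the cube. It thus suffices to bound $R=R_{L_2(p_x)}(\mathcal Z_0,\delta)$. Let $V$ be a space of dimension at most $R$ within distance $\delta$ of every activity. Put
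$$m=k-1,\qquad c_3=\frac1{K\max\{1,C_2^2\}},\qquad c_4=\min\{1,c_2c_3\},$$
and assume $\tau\le1$ and $\delta\le c_4\tau^2/2$.

Call an $m$-set $T$ *active* if some initial neuron has $|w^T|\ge c_3\tau$. If $\chi_S$ is visible through $q_{\theta,i}$, then (4) gives
$$\tau<|\widehat{t_\theta}(S\triangle\{i\})|\le K\,|w^{S\triangle\{i\}}|.$$
If $i\in S$, the set $S\setminus\{i\}$ is active. If $i\notin S$, every $m$-subset of $S$ is active, since the two remaining weights are bounded by $C_2$. Each $m$-set lies in at most $D$ sets of size $k$. By Lemma 14,
$$\#\{\text{active sets}\}\ge\frac1D\left(\binom Dk-1\right).\tag{8}$$

Fix an active set $T$, the activity $z$ of a neuron witnessing it, and $v\in V$ with $\|z-v\|\le\delta$. Write $\rho=\rho_T$. Since tanh is $1$-Lipschitz,
$$\sum_{E\not\subseteq T}\widehat z(E)^2\le\sum_{j\notin T}\|\Delta_jz\|^2\le\rho^2.\tag{9}$$

*Case 1: $\rho\ge\tau$.* Put $\alpha=\|\pi_Tz\|$. Lemma 16 gives $\alpha\ge c_4\tau\rho\ge2\delta$, so $\|\pi_Tv\|\ge\alpha/2>0$. The only subset of $T$ with at least $m$ elements is $T$ itself. Hence (9) gives
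$$\|\pi^{(m)}v\|\le\alpha+\rho+\delta\le\frac{3\alpha}{c_4\tau}.$$
Thus $V$ concentrates on $T$ with $\lambda=c_4\tau/6$. By Lemma 17, there are $O(R/\tau^2)$ active sets in this case.

*Case 2: $\rho<\tau$.* For $A=T\setminus\{j\}$ we have $\rho_A\ge|w_j|$. Lemma 16 therefore gives $\|\pi_Az\|\ge c_2|w^T|\ge c_4\tau$. Choose the $(m-1)$-subset $A\subset T$ that maximises $\alpha=\|\pi_Az\|$. Then $\alpha\ge2\delta$ and $\|\pi_Av\|\ge\alpha/2>0$.

Every subset of $T$ with at least $m-1$ elements contains one of the $m$ candidates for $A$. By (9),
$$\|\pi^{(m-1)}v\|\le m\alpha+\rho+\delta\le\frac{(k+1)\alpha}{c_4}.$$
Thus $V$ concentrates on $A$ with $\lambda=c_4/(2k+2)$. There are $O(R)$ such sets $A$, and each lies in at most $D$ sets $T$. This case accounts for $O(DR)$ active sets.

Combining both cases with (8) gives $D^{k-1}\le CR(\tau^{-2}+D)$ for $D>k$. Therefore
$$R\ge\frac1{2C}\min\{D^{k-2},D^{k-1}\tau^2\}.\qquad∎$$

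## Appendix D. Upper Bounds

Both learners below recover $S$ from one round and output $\chi_S$. They never update the layer, so they are zero-respecting.

### D.1 Block Pools

**Lemma 18.** *Fix $k\ge2$, $r_0>0$ and a bias $b$ with $\tanh^{(k)}(b)\neq0$. There is $\tau_0>0$ such that, for $0<\tau\le\tau_0$, a layer of $O(1+D^{k-1}\tau^2)$ tanh neurons with bias $b$ and $\|w\|_2\le r_0$ identifies every $k$-sparse parity. The constants depend only on $k,r_0,b$.*

*Proof.* Put $m=k-1$, $\lambda=|\tanh^{(k)}(b)|$ and $r=\min\{r_0,\lambda/(4K)\}$. Let
$$n=\Big\lfloor\frac{r^2}m\Big(\frac\lambda{8\tau}\Big)^{2/m}\Big\rfloor,\qquad\omega=\frac r{\sqrt{mn}},$$
with $\tau_0$ small enough that $n\ge1$. Then $\tau\le\lambda\omega^m/8$ and $n=\Omega(\tau^{-2/m})$.

Partition $[D]$ into $\lceil D/n\rceil$ blocks of size at most $n$. For every nonempty union $U$ of at most $m$ blocks, include the neuron $(\omega\mathbf 1_U,b)$. Its weight norm is at most $r$. The number of neurons is at most $\lceil D/n\rceil^m=O(1+D^m\tau^2)$.

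If $i\in S$, some pool contains $A=S\setminus\{i\}$. By (4), its exact response in coordinate $i$ is $\omega^m\,\mathbb E\tanh^{(k)}(b+\xi)$, where $\mathbb E\xi^2\le r^2$. This has modulus at least $(\lambda-Kr)\omega^m\ge\frac34\lambda\omega^m$.

If $i\notin S$, every exact response in coordinate $i$ is a Walsh coefficient of order $m+2$. By (4), its modulus is at most $K\omega^{m+2}\le\frac14\lambda\omega^m$.

Consequently, $i\in S$ exactly when some noisy response in coordinate $i$ exceeds $\frac12\lambda\omega^m$ in modulus. ∎

**Proof of Theorem 9.** The lower bound is Theorem 7(a) with $d_{\rm SQ}=\binom Dk$ and $\gamma=0$, together with $1+R_{\rm crit}\ge1$. For the upper bound, apply Lemma 18 with $b=b_0$ and $r_0=C_w$. The common bias is absorbed into $\sigma$, and effective width is at most the number of neurons. For odd $k$, the odd function $\tanh^{(k-1)}$ vanishes at zero, so $\tanh^{(k)}(0)\neq0$ by Lemma 11. ∎

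### D.2 Cancelling the Top Coefficient

**Lemma 19.** *In the setting of Theorem 10, there is $\tau_1>0$, independent of $D$, with the following property. Some layer in $\Theta_a$ identifies every $k$-sparse parity for all $\tau\le\tau_1$, and all its activities have Walsh degree at most $k-2$.*

*Proof.* Put $m=k-1$ and $G_\omega(y)=\mathbb E\tanh^{(m)}(y+\omega\sum_{j=1}^m\vartheta_j)$. As $\omega\to0$, the functions $G_\omega$ and $G_\omega'$ converge uniformly to $\tanh^{(m)}$ and $\tanh^{(m+1)}$. The zero $b_*$ is simple by Lemma 11. We can therefore fix $0<\omega\le\min\{a,C_2/\sqrt m\}$ and $b$ with
$$|b-b_*|\le1,\qquad G_\omega(b)=0,\qquad G_\omega'(b)\ne0.$$

Include the neuron $(\omega\mathbf 1_T,b)$ for every $m$-set $T$. Its activity $z$ and tangent feature $t$ depend only on the coordinates in $T$. By (4),
$$\widehat z(T)=\omega^mG_\omega(b)=0,\qquad\widehat t(T)=\omega^mG_\omega'(b)=:\lambda\ne0.$$
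So $z$ has degree at most $k-2$.

The exact response $\widehat t(S\triangle\{i\})$ equals $\lambda$ if $i\in S$ and $T=S\setminus\{i\}$, and equals zero otherwise. Thresholding the moduli at $|\lambda|/2$ recovers $S$ whenever $\tau\le\tau_1:=|\lambda|/3$. ∎

**Proof of the upper bound in Theorem 10.** On the cube, the activities of Lemma 19 span at most $\sum_{j\le k-2}\binom Dj=O(D^{k-2})$ dimensions.

Next apply Lemma 18 with $r_0=\min\{a,C_2\}$ and any $b\in[-1,1]$ with $\tanh^{(k)}(b)\neq0$. For $\tau^2\ge D^{-(k-1)}$, its activities span $O(D^{k-1}\tau^2)$ dimensions.

Both estimates bound the dimension of an exact span, so they hold in either norm and at every resolution. Choosing the better of the two layers completes the proof. ∎
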